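# Distributed Adaptive Consensus Protocols Can Need Exponential Time on Fixed Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the settling time of the edge-based and node-based adaptive consensus protocols of Li, Liu, Ren and Xie. For either protocol and every $\beta>1$, we construct one sixth-order agent model, gains that satisfy the published design conditions, and arbitrarily large connected undirected graphs of bounded degree on which the consensus error of the $N$ agents still reaches a fixed tolerance after time $\beta^N$. This happens for almost every initial condition with small states and with coupling weights near a common small value. The radius of this set does not depend on $N$. The same bound holds when the quadratic adaptation law is replaced by any nonzero, nondecreasing, locally Lipschitz function of the local error norm that vanishes at zero, with agents that depend on the law. Each agent consists of three decoupled oscillators. They are damped in the leaderless case and may be undamped or unstable when there is a leader. The bound also extends to two later protocols designed for directed graphs.

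**Keywords:** Multi-agent system, consensus, adaptive control, settling time, lower bound, bursting.

## 1 Introduction

The usual consensus protocols for general linear agents use a coupling weight of at least $1/\lambda_2$, where $\lambda_2$ is the algebraic connectivity of the graph [2]. Adaptive weights remove the need to know this number. They were used for network synchronization in [6] and for consensus with relative states in [3]. Li, Liu, Ren and Xie [1] gave two protocols that use relative outputs, one with a weight on each edge and one with a weight at each node. They proved asymptotic consensus of stabilizable and detectable agents on every connected undirected graph. Protocols for directed graphs followed in [4, 5].

These theorems do not say how long convergence takes. The Lyapunov functions of [1] show that the total time spent above a given tolerance is polynomial in the number $N$ of agents (see Section 5). One might therefore expect a polynomial bound on the settling time, at least for typical initial conditions.

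Several related forms of slow convergence are known. Averaging algorithms can need exponential time on time-varying or directed graphs [7, 8], where the graph itself causes the delay. Adaptive systems with insufficient excitation can burst under perturbations [9, 10], and model reference adaptive systems need not be exponentially stable in the large [11]. The mechanism closest to ours is a passage along a chain of saddles with geometrically increasing waiting times. It appears in the work of May and Leonard [12], and Du et al. [13] used it to show that gradient descent can need exponential time. To the best of our knowledge, no superpolynomial lower bound for typical initial conditions was known for the protocols of [1] on fixed undirected graphs.

In this paper, we show that no bound of the form $\beta^N$, with $\beta$ independent of the agents and gains, can be added to the theorems of [1]. This remains so if a null set of initial conditions is discarded. In our examples the agent model, the gains, the tolerance and the radius of the set of initial conditions are fixed as $N$ grows. The initial weights are close to one small constant, and there are no disturbances. The agents and gains are chosen for the given $\beta$ and the given adaptation law.

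The construction combines the saddle mechanism with Turing's diffusion-driven instability [14], which here takes the form of a disconnected consensus region in the sense of [2]. Each agent has three decoupled blocks, and each block is unstable when an eigenvalue of the weighted Laplacian lies in a narrow window. A burst in one block raises the nearby weights. This moves one eigenvalue out of its window and pushes the next eigenvalue into the window of another block. That block has been decaying in the meantime, so it takes much longer to produce its own burst. The main work is to control this process uniformly along the whole graph.

Section 2 constructs the graphs. Section 3 proves the lower bound for the two leaderless protocols. Section 4 treats leader-follower graphs and the protocols of [4, 5]. Section 5 gives upper bounds for comparison, and Section 6 concludes.

## 2 Notation and Graph Theory

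We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, $\otimes$ for the Kronecker product, and $\partial^+$ for the upper right Dini derivative. The vector of ones is $\mathbf 1$, the indicator of a set $S$ is $\mathbf 1_S$, and $Z^+$ is the pseudoinverse of $Z$. A graph has adjacency matrix $[a_{ij}]$ and Laplacian $\mathcal L$. Unless stated otherwise, $a_{ij}\in\{0,1\}$.

Let $m\ge4$. Each index $k\in\{0,\dots,m-1\}$ has a *type* $b(k)$. We set $b(0)=0$, $b(k)=1$ for odd $k$, and $b(k)=2$ for even $k\geq2$. In the two families of connected graphs below, each node $i$ has a *level* $[i]\in\{-1,\dots,m+1\}$. The levels of adjacent nodes differ by at most one. Each level has at most $\bar n$ nodes, where $\bar n$ does not depend on $m$.

**The graph $\mathcal G_m^{\rm e}$.** Let $\Lambda_b=20(b+1)$. At each level $k=0,\dots,m-1$, place a pair of nonadjacent nodes, and join consecutive pairs by all four edges. Add $d_k$ further nodes at level $k$, each joined only to the two nodes of pair $k$. Choose $d_k\in\{\Lambda_{b(k)}-4,\Lambda_{b(k)}-2\}$ so that these two nodes have degree $\Lambda_{b(k)}$. Let $f_k$ take the values $1$ and $-1$ on pair $k$ and vanish elsewhere. The maximum degree is 60.

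**The graph $\mathcal G_m^{\rm n}$.** Let $(n_0,n_1,n_2)=(10,30,90)$ and $\Lambda_b=2n_b+6$. Let $\mathcal X$ be the Cartesian product of the three complete bipartite graphs with sides of size $n_b$. Let $\psi_b=\pm1$ record the side in factor $b$. In each factor, fix an involution that exchanges the sides. For $0\le k<m$, let $\pi_k$ apply these involutions in the two factors other than $b(k)$. Let $\pi_{-1}$ and $\pi_m$ apply all three.

Place a copy of $\mathcal X$ at each level $-1,\dots,m+1$, and join $(u,k)$ to $(u,k+1)$ and to $(\pi_ku,k+1)$. Let $f_k$ equal $\psi_{b(k)}$ on level $k$, equal $-\psi_{b(k)}$ on level $k+1$, and vanish elsewhere. The maximum degree is 134.

In both graphs, vectors $f_k$ of the same type have disjoint supports.

**Lemma 1.** In either graph, the vectors $f_k$ of type $b$ form a basis of $\ker(\mathcal L-\Lambda_bI)$, and no other eigenvalue of $\mathcal L$ lies within distance $1/2$ of $\Lambda_b$.

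**Proof.** In $\mathcal G_m^{\rm e}$, clearly $\mathcal Lf_k=\Lambda_{b(k)}f_k$. Suppose that $\mathcal L\xi=\lambda\xi$, that $|\lambda-\Lambda_b|\le1/2$, and that $\xi$ is orthogonal to every $f_k$. Then $\xi$ has one value $\xi_k$ on pair $k$, and the value $-2\xi_k/(\lambda-2)$ on the rest of level $k$. With $\xi_{-1}=\xi_m=0$, the remaining equations are
$$
t_k\xi_k=2(\xi_{k-1}+\xi_{k+1}),\qquad t_k=\Lambda_{b(k)}-\lambda+\frac{2d_k}{\lambda-2}.
$$
We have $t_k>1$ if $b(k)=b$, and $|t_k|>17$ otherwise. Hence $|t_kt_{k+1}|>17$. It follows that $\max_k|t_k|^{1/2}|\xi_k|$ is at most $4/\sqrt{17}$ times itself, so $\xi=0$.

In $\mathcal G_m^{\rm n}$, write $\mathcal L=I\otimes\mathcal L_{\mathcal X}+\mathcal L'$. The edges between levels give $0\le\mathcal L'\le8I$. The eigenvalues of $\mathcal L_{\mathcal X}$ are $10(j_0+3j_1+9j_2)$ with $j_b\in\{0,1,2\}$. The eigenvalue $2n_b$ is simple, with eigenvector $\psi_b$.

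The space of vectors of the form $\xi_k\psi_b(u)$ is invariant under both summands. On it, $\mathcal L'$ has the block $\left[\begin{smallmatrix}4&-2\\-2&4\end{smallmatrix}\right]$ on levels $k,k+1$ for each $k$ of type $b$, and scalar blocks 2 or 4 elsewhere. This gives the eigenvalue $\Lambda_b$ with the stated eigenvectors, and otherwise only $2n_b+2$ and $2n_b+4$. On the orthogonal complement, Weyl's inequalities exclude eigenvalues from $(2n_b-2,2n_b+10)$. ∎

## 3 Settling Time with Undirected Communication Graphs

The agents are
$$
\dot x_i=Ax_i+Bu_i,\qquad y_i=Cx_i,\qquad i=1,\dots,N. \tag{1}
$$
Agent $i$ has a protocol state $v_i$ and applies $u_i=Fv_i$. Put $\chi_{ij}=C(v_i-v_j)-(y_i-y_j)$. The edge-based protocol has one weight $c_{ij}=c_{ji}$ for each edge and is given by
$$
\dot v_i=(A+BF)v_i+L\sum_ja_{ij}c_{ij}\chi_{ij},\qquad \dot c_{ij}=\phi(\|\chi_{ij}\|). \tag{2}
$$
The node-based protocol is
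$$
\dot v_i=(A+BF)v_i+c_iL\sum_ja_{ij}\chi_{ij},\qquad \dot c_i=\phi\Big(\Big\|\sum_ja_{ij}\chi_{ij}\Big\|\Big). \tag{3}
$$
The design conditions of [1] are that $A+BF$ be Hurwitz and that
$$
L=-Q^{-1}C^T,\qquad Q>0,\qquad A^TQ+QA-2C^TC<0. \tag{4}
$$
When $\phi(s)$ is a positive multiple of $s^2$, these are the protocols of [1] with equal adaptation rates. Theorems 1 and 2 of [1] then give asymptotic consensus on every connected undirected graph. We allow a wider class of laws, which includes saturations and dead zones.

**Assumption 1.** The function $\phi:[0,\infty)\to[0,\infty)$ is locally Lipschitz, nondecreasing and not identically zero, and $\phi(0)=0$.

Our objective is a lower bound on the settling time
$$
T_\theta=\sup\{t:\ \max_{i,j}\|x_i(t)-x_j(t)\|\ge\theta\},
$$
where $t$ ranges over the interval of existence of the solution.

Let $\eta_i=v_i-x_i$, and let $e$ index the weights. Both protocols give
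$$
\dot\eta=[I\otimes A+\mathcal H(c)\otimes LC]\eta,\qquad \dot c_e=\phi(\|Cz_e\|),\qquad z_e=(g_e^T\otimes I)\eta. \tag{5}
$$
For (2), $g_e$ is the signed incidence vector of edge $e$, and $\mathcal H(c)=\sum_ec_eg_eg_e^T$. For (3), $g_e^T$ is row $e$ of $\mathcal L$, and $\mathcal H(c)=\operatorname{diag}(c)\mathcal L$. In both cases $\mathcal H(\mathbf 1)=\mathcal L$.

We run (2) on $\mathcal G_m^{\rm e}$ and (3) on $\mathcal G_m^{\rm n}$. The level $[e]$ of a weight is that of its node, or of one endpoint of its edge. Let $S_k=\{e:g_e^Tf_k\ne0\}$. By construction,
$$
|g_e^Tf_k|=\omega_{b(k)}\ \ (e\in S_k),\qquad S_j\cap S_k=\emptyset\ \ (|j-k|\ge2),\qquad |S_{k-1}\cap S_k|=\vartheta_{b(k)}|S_k|\ \ (k\geq1). \tag{6}
$$
Here $(\omega_b,\vartheta_b)=(1,2/\Lambda_b)$ for (2), and $(\omega_b,\vartheta_b)=(\Lambda_b,1/2)$ for (3). Put $\nu=\frac12\min\{\vartheta_1,\vartheta_2\}\le\frac14$.

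Let $\Pi_b$ be the orthogonal projection onto the span of the $f_k$ of type $b$. Let $\langle w\rangle_k$ be the average of a weight vector $w$ over $S_k$. For $j,k$ of the same type, $f_j^T\mathcal H(w)f_k$ vanishes if $j\ne k$ and is proportional to $\langle w\rangle_k$ if $j=k$. Taking $w=\mathbf 1$ identifies the constant, so
$$
\Pi_b\mathcal H(w)f_k=\Lambda_b\langle w\rangle_kf_k,\qquad b=b(k). \tag{7}
$$

### 3.1 The Agents and the Gains

Fix a damping coefficient $\zeta>0$ and put $R=3+\zeta$. For small $\iota,\epsilon>0$, define
$$
\alpha_0=-\iota,\qquad \alpha_b=\vartheta_b(\tfrac32-\iota)-\iota\quad(b=1,2),
$$
$$
A_b=\begin{bmatrix}0&1+\epsilon(\alpha_b+1)\\-1-\epsilon\alpha_b&-\zeta\end{bmatrix},\qquad
C_*=\begin{bmatrix}1&-1\\0&1\end{bmatrix},\qquad
Q_*=\begin{bmatrix}2&-1\\-1&1\end{bmatrix}.
$$
Since $C_*$ is invertible, there is a $c_*>0$, independent of $\iota$, $\epsilon$ and $\phi$, such that $c_*\Lambda_b(A_b^TQ_*+Q_*A_b)<C_*^TC_*$ for all $b$. With $\Omega=R/(c_*\epsilon^3)$, set
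$$
\begin{gathered}
A=\Omega\operatorname{diag}(A_0,A_1,A_2),\qquad B=I_6,\qquad C=I_3\otimes C_*,\\
Q=\frac{c_*}{\Omega}\operatorname{diag}(\Lambda_0,\Lambda_1,\Lambda_2)\otimes Q_*,\qquad L=-Q^{-1}C^T.
\end{gathered}\tag{8}
$$
Then (4) holds.

Write $c_e=c_*(1+\epsilon w_e)$ and $t=c_*\epsilon\tau$, and let a prime denote $d/d\tau$. Then $w_e'=\phi(\|Cz_e\|)$. For a given block $b$, let $p,q\in\mathbf R^N$ collect the first and second coordinates of that block of the $\eta_i$. Since $Q_*^{-1}C_*^TC_*=\left[\begin{smallmatrix}0&1\\-1&3\end{smallmatrix}\right]$, equation (5) becomes
$$
\begin{aligned}
p'&=-R\epsilon^{-2}(Z+\epsilon Y)q,\\
q'&=R\epsilon^{-2}\big[(Z+\epsilon X)p-(RI+3Z+3\epsilon\Delta)q\big],
\end{aligned}\tag{9}
$$
where
$$
Z=\mathcal H(\mathbf 1)/\Lambda_b-I,\qquad \Delta=\mathcal H(w)/\Lambda_b,\qquad X=\Delta-\alpha_bI,\qquad Y=X-I.
$$
The three blocks interact only through $w$.

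In Sections 3 and 4, $K$ and the constants in $O(\cdot)$ depend only on $\phi$, $\zeta$ and the family of graphs. In particular, they do not depend on $m,k,\iota,\epsilon$. A constant $K_\iota$ may also depend on $\iota$. We choose $\iota$ sufficiently small first, and then $\epsilon$.

### 3.2 Estimates Independent of the Network Size

Define
$$
s_j=\langle w\rangle_j-\alpha_{b(j)},\qquad \mu(s)=s(1-s).
$$
We shall show that the component along $f_j$ in block $b(j)$ grows at a rate close to $\mu(s_j)$. Its instability window is thus $0<s_j<1$.

Fix a block $b$, write $\Pi=\Pi_b$, and let
$$
M=R\begin{bmatrix}-\Pi&-Z\\Z&-(RI+3Z)\end{bmatrix}.
$$
In an orthonormal eigenbasis of $\mathcal H(\mathbf 1)$, the matrix $M/R$ splits into $2\times2$ blocks. The eigenvalue $\Lambda_b$ gives $\operatorname{diag}(-1,-R)$. Any other eigenvalue $\lambda$ gives a block with
$$
\text{trace}=-(\zeta+3\lambda/\Lambda_b),\qquad \text{determinant}=(\lambda/\Lambda_b-1)^2. \tag{10}
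$$
By Lemma 1 and the degree bound, these blocks lie in a compact set of Hurwitz matrices that does not depend on $m$. Thus $\|\mathrm e^{Mu}\|\le K\mathrm e^{-u/K}$ for $u\ge0$.

The matrix $M$ connects only equal or adjacent levels. By the exponential series, an entry of $\mathrm e^{Mu}$ between levels at distance $d$ is therefore at most $\mathrm e^{Ku-d}$ in absolute value. A weighted geometric mean of the two bounds gives a constant $\gamma\in(0,\ln2]$, common to the three blocks, for which this entry is at most
$$
K\mathrm e^{-\gamma u-2\gamma d}. \tag{11}
$$

Introduce the weighted norms
$$
h_k(l)=\mathrm e^{-\gamma\min\{|l-k|,\,k\}},\qquad \|p\|_k=\max_i\frac{|p_i|}{h_k([i])},
$$
and use the larger of the two norms for a pair of vectors. The function $\ln h_k(l)$ is $\gamma$-Lipschitz in both $k$ and $l$. Moreover,
$$
h_0\equiv1,\qquad h_k(k)=1,\qquad \sum_{k\ge0}h_k(l)\le\frac3{1-\mathrm e^{-\gamma}}. \tag{12}
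$$
By (11), $\|\mathrm e^{Mu}\|_k\le K\mathrm e^{-\gamma u}$. Integrating gives $\|M^{-1}\|_k\le K$. The upper right block of $RM^{-1}$ is $Z^+$, so $\|Z^+\|_k\le K$ as well. The norm
$$
|\rho|_k=\sup_{u\ge0}\mathrm e^{\gamma u}\|\mathrm e^{Mu}\rho\|_k
$$
satisfies $\|\rho\|_k\le|\rho|_k\le K\|\rho\|_k$ and $|\mathrm e^{Mu}\rho|_k\le \mathrm e^{-\gamma u}|\rho|_k$.

Now change variables to $a$ and $\rho=(\rho_1,\rho_2)$, where
$$
a=\Pi p=\sum_{b(j)=b}a_jf_j,\qquad \rho_1=p-a+\epsilon Z^+Xa,\qquad \rho_2=q-\epsilon R^{-1}\Pi Xa. \tag{13}
$$
For a given index $k$, we measure block $b$ by
$$
P_b=\epsilon^{-3/2}|\rho|_k,\qquad E_b=\max\Big\{P_b,\ \max_{b(j)=b}\frac{|a_j|}{h_k(j)}\Big\}.
$$
Replacing $k$ by $k+1$ increases $E_b$ by a factor of at most 2. We single out the mode $k$ by setting
$$
r=|a_k|,\qquad U=\max\Big\{P_{b(k)},\ \max_{j\ne k,\ b(j)=b(k)}\frac{|a_j|}{h_k(j)}\Big\},
$$
$$
E=E_{b(k)}=\max\{r,U\},\qquad \hat E=\max_{b\ne b(k)}E_b.
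$$
Let $\mathbf u_k\in\mathbf R^6$ be the first coordinate vector of block $b(k)$. Note that $\|C\mathbf u_k\|=1$.

**Lemma 2.** Let $\epsilon$ be sufficiently small and put $\delta=\epsilon^{1/4}$. Let $w$ be any continuously differentiable path with $\|w\|_\infty\le5$ and $\|w'\|_\infty\le1/\epsilon$. For every $k$, the solutions of (9) have the following properties.

(i) $|a_k'-\mu(s_k)a_k|\le\delta U$.

(ii) If $\bar\mu\ge-1$ and $\mu(s_j)\le\bar\mu$ for all $j$ of type $b$, then $\partial^+E_b\le(\bar\mu+\delta)E_b$.

(iii) If $\mu(s_j)\le-2\nu$ for all $j\ne k$ of type $b(k)$, then $\partial^+U\le-\nu U$ whenever $U\ge\delta r$.

(iv) $\|z_e-a_k(g_e^Tf_k)\mathbf u_k\|\le Kh_k([e])(U+\delta r+\hat E)$ for every $e$.

**Proof.** Substituting (13) into (9) gives
$$
\begin{aligned}
a'&=-\Pi Y\Pi Xa-R\epsilon^{-1}\Pi Y\rho_2,\\
\rho_1'&=-R\epsilon^{-2}\big[Z\rho_2+\epsilon(I-\Pi)Yq\big]+\epsilon Z^+(Xa)',\\
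\rho_2'&=R\epsilon^{-2}\big[Z\rho_1-(RI+3Z)\rho_2+\epsilon X(p-a)-3\epsilon\Delta q\big]-\epsilon R^{-1}\Pi(Xa)'.
\end{aligned}
$$
The matrices $\Pi,X,Y,\Delta$ have bounded entries and connect only equal or adjacent levels. They are therefore bounded in $\|\cdot\|_k$. By (7), $-\Pi Y\Pi Xf_j=\mu(s_j)f_j$, so
$$
|a_j'-\mu(s_j)a_j|\le K\epsilon^{1/2}h_k(j)P_b\le\delta h_k(j)P_b. \tag{14}
$$
Also,
$$
\|p-a\|_k+\|q\|_k\le K(\epsilon\|a\|_k+\|\rho\|_k),\qquad \epsilon\|(Xa)'\|_k\le K(\|a\|_k+\|\rho\|_k). \tag{15}
$$
Since $\Pi\rho_1=0$, it follows that
$$
\|\rho'-\epsilon^{-2}M\rho\|_k\le K(\epsilon^{-1}\|\rho\|_k+\|a\|_k).
$$
With $\bar a=\max_{b(j)=b}|a_j|/h_k(j)$, we obtain
$$
\partial^+P_b\le-\epsilon^{-2}\big(\gamma P_b-K\epsilon P_b-K\epsilon^{1/2}\bar a\big).
$$
For small $\epsilon$, this implies
$$
\partial^+P_b\le-P_b\qquad\text{whenever }P_b\ge\delta\bar a. \tag{16}
$$

Property (i) is (14) with $j=k$. For (ii) and (iii), it suffices to examine the terms that attain the maximum. A term $|a_j|/h_k(j)$ is controlled by (14), with $\delta\le\nu$. If $P_b$ attains the maximum, then $P_b\ge\delta\bar a$ in both cases, and (16) applies. Property (iv) follows from (15), because $g_e$ is bounded and supported within one level of $[e]$. ∎

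The next lemma describes a single burst in the limit $\epsilon\to0$.

**Lemma 3.** Let $\omega\in\{\omega_0,\omega_1,\omega_2\}$, and consider
$$
\bar r'=\mu(\bar s)\bar r,\qquad \bar s'=\phi(\omega\bar r),\qquad \bar r(0)=\iota^4,\qquad |\bar s(0)-\iota|\le\iota/3. \tag{17}
$$
There are constants $r_\pm>0$, independent of $\iota$, such that for each small $\iota$ there is a time $T_*$ with the following properties. Every solution of (17) satisfies $\bar r\le r_+$, satisfies $\bar r\ge r_-$ on some unit subinterval of $[0,T_*]$, and has
$$
\bar r(T_*)<\iota^4/2,\qquad \bar s(T_*)=\tfrac32+O(\iota^2).
$$

**Proof.** Let $\Psi(r)=\int_0^r\phi(\omega u)\,du/u$. This function is nondecreasing and unbounded, and it is $O(r)$ near zero. The quantity
$$
\Psi(\bar r)-\tfrac13\bar s^2(\tfrac32-\bar s) \tag{18}
$$
is conserved, and its value is $O(\iota^2)$. Since $\bar s\geq0$, this bounds both $\bar r$ and $\bar s$ independently of $\iota$.

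Suppose that $\bar s\le1$ for all time. Then $\bar r$ is nondecreasing, and hence so is $\bar s'$. Boundedness of $\bar s$ forces $\bar s'\equiv0$. But then $\bar r$ grows exponentially, a contradiction. Thus $\bar s$ passes 1, and $\bar r\to0$.

When $\bar s=1$, (18) gives $\Psi(\bar r)\ge1/7$, so $\bar r\ge2r_-$ for a constant $r_->0$. Since $\bar r'\le\bar r/4$ and $\iota^4<r_-$, this moment is preceded by a unit interval on which $\bar r\ge r_-$.

Every solution enters the open, forward invariant set $\{\bar r<\iota^4/2,\ \bar s>1\}$. Continuous dependence and compactness give a common time $T_*$ by which it has done so. The estimate for $\bar s(T_*)$ follows from (18). ∎

We also need to know that the sequence of bursts almost never stops early. The following is the usual center-stable manifold argument [15]. We include it because $\phi$ need not be differentiable.

**Lemma 4.** The initial conditions of (5) whose solutions converge to a point $(0,\bar c)$ at which $\bar{\mathcal A}=I\otimes A+\mathcal H(\bar c)\otimes LC$ has an eigenvalue with positive real part form a Lebesgue null set.

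**Proof.** Fix such a point. Split $\eta=\eta^++\eta^-$ according to the eigenvalues of $\bar{\mathcal A}$ with positive and nonpositive real parts. For some $\kappa>0$ and suitable inner products,
$$
\langle\eta^+,\bar{\mathcal A}\eta^+\rangle\ge4\kappa|\eta^+|^2,\qquad \langle\eta^-,\bar{\mathcal A}\eta^-\rangle\le\kappa|\eta^-|^2.
$$
Use the coordinates $\eta^+$ and $\xi=(\eta^-,\varsigma(c-\bar c))$. Choose $\varsigma>0$ small, and then a small bounded neighborhood of the point. On this neighborhood the vector field differs from $(\bar{\mathcal A}\eta,0)$ by a map with Lipschitz constant at most $\kappa$.

For two solutions in the neighborhood, $D=|\eta_1^+-\eta_2^+|^2-|\xi_1-\xi_2|^2$ satisfies $\dot D\ge4\kappa D$. If both remain there forever, then $D(0)\le0$. The points whose solutions remain there forever thus lie on a Lipschitz graph over $\xi$, which is a null set.

Countably many such neighborhoods cover all the limit points in question. The backward flow maps at integer times are locally Lipschitz on their domains, so they preserve null sets. This proves the lemma. ∎

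### 3.3 The Lower Bound for Protocols (2) and (3)

**Theorem 1.** Consider protocol (2) on $\mathcal G_m^{\rm e}$, or protocol (3) on $\mathcal G_m^{\rm n}$. Let $\phi$ satisfy Assumption 1, and let $\zeta>0$ and $\beta>1$. Then $\iota$ and $\epsilon$ in (8) can be chosen so that the following holds. For each nonsingular $F$ with $A+F$ Hurwitz, there are $\theta,\sigma_0>0$ and $m_0$ such that, for all $m\ge m_0$ and $0<\sigma\le\sigma_0$,
$$
T_\theta\ge\beta^N\ln(1/\sigma) \tag{19}
$$
for almost every initial condition satisfying
$$
\|x_i(0)\|\le\sigma,\qquad \|v_i(0)\|\le\sigma,\qquad |c_e(0)-c_*|\le\sigma\qquad\text{for all }i,e. \tag{20}
$$
The same is true if the protocol states are initialized at zero.

**Proof.** Take $\iota$ so small that $\nu/(4\iota)\ge2\beta^{3\bar n}$, and put
$$
\ell_k=\tfrac12\ln(1/\sigma)\Big(\frac{\nu}{4\iota}\Big)^k.
$$
After fixing $\iota$ and $\epsilon$, take $\sigma_0$ so small that
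$$
\mathrm e^{-\ell_0}\le\delta/2,\qquad \frac{\nu\ell_0}{12\iota}\ge T_*+\ln4. \tag{21}
$$
Discard the null set of Lemma 4. Its preimage under $(x,v,c)\mapsto(v-x,c)$ is null, also when $v$ is fixed.

We construct times $0=\tau_0<\dots<\tau_{m-1}$ such that the following statements hold at $\tau_k$, with the norms of index $k$.

(a) $E\le\iota^4\mathrm e^{-\ell_k}$ and $\hat E\le2\iota^4$.

(b) There are numbers $J_j$, $j<k$, with $|J_j-(\frac32-\iota)|\le\iota/2$ such that $w^{(k)}=\sum_{j<k}J_j\mathbf 1_{S_j}$ satisfies
$$
|w_e-w_e^{(k)}|\le\iota^2\Big(1+\sum_{j<k}h_j([e])\Big)\qquad\text{for all }e.
$$

Since $h_0\equiv1$, (20) gives $E_b(0)\le K\epsilon^{-3/2}\sigma$ and $\|w(0)\|_\infty\le\sigma/(c_*\epsilon)$. Thus (a) and (b) hold for $k=0$ when $\sigma_0$ is small.

Assume that they hold for some $k$. Put $K_0=2+3/(1-\mathrm e^{-\gamma})$. By (12), the bound in (b) is at most $(K_0-1)\iota^2$. As long as $\|w\|_\infty\le5$ and every $E_b\le r_++1$, Lemma 2(iv) and the Lipschitz property of $\phi$ give
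$$
\big|w_e'-\mathbf 1_{S_k}(e)\,\phi(\omega_{b(k)}r)\big|\le Kh_k([e])(U+\delta r+\hat E). \tag{22}
$$
The proof of (iv) did not use the bound on $w'$. So (22) also shows that $\|w'\|_\infty\le K\le1/\epsilon$, and all of Lemma 2 applies. We shall use that $h_k([e])\ge1/K$ for $e\in S_k$.

*Step 1: only mode $k$ is unstable.* Suppose that
$$
\|w-w^{(k)}\|_\infty\le K_0\iota^2. \tag{23}
$$
Each weight lies in at most two sets $S_j$, so $\|w\|_\infty\le4$. If $k\ge1$, then (6) and the definition of $\alpha_b$ give
$$
s_k=\iota+\vartheta_{b(k)}\big(J_{k-1}-(\tfrac32-\iota)\big)+O(\iota^2).
$$
If $k=0$, then $s_0=\iota+O(\iota^2)$. For $j>k$ we have $s_j=-\frac32\vartheta_{b(j)}+O(\iota)$, and for $j<k$ we have $s_j\ge\frac32-O(\iota)$. Since $2\nu\le\vartheta_b\le1/2$ for $b=1,2$, it follows for small $\iota$ that
$$
|s_k-\iota|\le\iota/3,\qquad \iota/2\le\mu(s_k)\le2\iota,\qquad \mu(s_j)\le-2\nu\quad(j\ne k). \tag{24}
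$$

*Step 2: the waiting period.* Follow the solution from $\tau_k$ for as long as (23) holds, $\hat E\le1$ and $E<\iota^4$. Lemma 2(ii) gives
$$
\hat E\le2\iota^4\mathrm e^{-\nu(\tau-\tau_k)}. \tag{25}
$$

The cone $\{r>0,\ U\le\delta r\}$ is forward invariant. Indeed, when $\delta\le U/r\le1$, parts (i) and (iii) of Lemma 2 show that $r$ increases and $U$ decreases. Inside the cone, $E=r$ and $r'\ge\iota r/4$.

Before the solution enters the cone we have $U\ge\delta r$. There, Lemma 2(iii), (a) and (21) give
$$
E\le U/\delta\le\tfrac12\iota^4\mathrm e^{-\nu(\tau-\tau_k)}.
$$
Hence $\int(E+\hat E)\,d\tau\le K\iota^3$ over the whole period, however long it lasts. By (22),
$$
0\le w_e(\tau)-w_e(\tau_k)\le K\iota^3h_k([e])\le\tfrac14\iota^2h_k([e]). \tag{26}
$$
Thus (23) and the bound $\hat E\le1$ remain strict.

Suppose that the solution never enters the cone. Then $\eta\to0$, and $w$ converges to a vector satisfying (23). Freeze $w$ at this limit, and start (9) with $r=1$ and $U=0$. The cone estimate gives exponential growth, so the limiting matrix has an eigenvalue with positive real part. We have excluded this case.

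Therefore $E$ reaches $\iota^4$ at a finite time $\hat\tau_k$, and at that time $r=\iota^4$ and $U\le\delta r$. Lemma 2(ii) and (24) give $\partial^+E\le3\iota E$ on $[\tau_k,\hat\tau_k]$. By (a),
$$
\hat\tau_k-\tau_k\ge\frac{\ell_k}{3\iota}. \tag{27}
$$

*Step 3: the burst.* Put $\tau_{k+1}=\hat\tau_k+T_*$. Let $(\bar r,\bar s)$ solve (17) with $\omega=\omega_{b(k)}$, starting at time $\hat\tau_k$ from $(\iota^4,s_k(\hat\tau_k))$. Let $J(\tau)=\bar s(\tau)-\bar s(\hat\tau_k)$ and $J_k=J(\tau_{k+1})$. Lemma 3 and (24) give
$$
|J_k-(\tfrac32-\iota)|\le\iota/3+O(\iota^2)\le\iota/2.
$$

Follow the solution on $[\hat\tau_k,\tau_{k+1}]$ for as long as
$$
\max_bE_b\le r_++1,\qquad \|w-w^{(k)}-J(\tau)\mathbf 1_{S_k}\|_\infty\le K_0\iota^2. \tag{28}
$$
Again $\|w\|_\infty\le4$. The other sets $S_j$ of type $b(k)$ are disjoint from $S_k$, so their modes still satisfy $\mu(s_j)\le-2\nu$. Lemma 2(iii) then gives $U\le\delta(r_++1)$.

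For the other two blocks, use Lemma 2(ii) and the inequality $\mu\le1/4$. Together with (25), (27) and (21), they give
$$
\hat E\le2\iota^4\exp\Big(-\frac{\nu\ell_k}{3\iota}+T_*\Big)\le\tfrac12\iota^4\mathrm e^{-\ell_{k+1}}\le\delta. \tag{29}
$$
By Lemma 2(i) and the average of (22) over $S_k$,
$$
a_k'=\mu(s_k)a_k+O(\delta),\qquad s_k'=\phi(\omega|a_k|)+O(\delta).
$$
Gronwall's inequality on an interval of length $T_*$, followed by integration of (22), yields
$$
|{\pm a_k}-\bar r|\le K_\iota\delta,\qquad \big|w_e-w_e(\hat\tau_k)-J(\tau)\mathbf 1_{S_k}(e)\big|\le K_\iota\delta\,h_k([e]), \tag{30}
$$
where the sign is that of $a_k(\hat\tau_k)$.

Take $\epsilon$ so small that $K_\iota\delta$ and $\delta(r_++1)$ are at most $\iota^4/4$. Then both inequalities in (28) remain strict, and the estimates hold up to $\tau_{k+1}$. At that time $E\le\iota^4$ by Lemma 3.

If $k<m-1$, change the norm index to $k+1$, which costs a factor of at most 2. Since $b(k+1)\ne b(k)$, (29) gives (a) for $k+1$. Estimates (26) and (30) give (b). This completes the induction, and all $m$ bursts occur.

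*Step 4: the error in the agents' states.* Let $k=m-1$ and fix $e\in S_k$. By Lemma 3, there is an interval $\mathcal I$ of length $c_*\epsilon$ in the original time, contained in the last burst, on which $\bar r\ge r_-$. For small $\epsilon$, Lemma 2(iv) and (30) give
$$
\Big\|\int_{\mathcal I}z_e\,dt\Big\|\ge\tfrac12c_*\epsilon r_-.
$$
The vector $\xi=(g_e^T\otimes I)x$ satisfies $\dot\xi=(A+F)\xi+Fz_e$. Integrating over $\mathcal I$ gives
$$
\big(2+c_*\epsilon\|A+F\|\big)\max_{\mathcal I}\|\xi\|\ge\frac{c_*\epsilon r_-}{2\|F^{-1}\|}.
$$
Now $\xi$ is a sum of a bounded number of differences $x_i-x_j$. One of them therefore has norm at least $\theta$ at some time in $\mathcal I$, where $\theta>0$ is independent of $m$ and $\sigma$.

Finally, $N\le3\bar n(m-1)$. By (27) and the choice of $\iota$,
$$
T_\theta\ge c_*\epsilon\,\ell_{m-1}\ge c_*\epsilon\,2^{m-2}\beta^N\ln(1/\sigma).
$$
This proves (19) for all large $m$. ∎

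**Remark 1.** Since $\theta$ does not depend on $\sigma$, the network can start well inside the tolerance. For a fixed $\sigma$, (19) holds with probability one under every distribution that has a density on the set (20). A fixed graph is a special case of a switching graph, so the bound also applies in the setting of Theorem 5 of [1].

**Remark 2.** Our choice of $c_*$ gives $A^TQ+QA<C^TC$. Thus $\Sigma=Q^{-1}$ solves $A\Sigma+\Sigma A^T-\Sigma C^TC\Sigma+W=0$ for some $W>0$, and $L=-\Sigma C^T$ is a Kalman gain. Requiring that the gain come from such a Riccati equation does not exclude the example.

**Remark 3.** Theorem 1 is a worst-case statement about agents, admissible gains and graphs. It does not say that every solution of (4), or every choice of initial weights, is slow. The proof also uses the exact decoupling of the blocks and the absence of noise, which allow a waiting block to become very small. The sizes of the graphs and the constants have not been optimized.

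## 4 Settling Time with Leader-Follower Communication Graphs

The agents of Theorem 1 are open-loop stable. With a leader, the same behavior occurs for agents that cannot agree without control, even when every follower measures its output relative to the leader directly.

Add to either graph a leader, numbered 0, which has no neighbors and is a neighbor of every other node. Let $u_0=0$ and $v_0\equiv0$, and let the followers use (2) or (3). For the quadratic law, this is the setting of Theorems 3 and 4 of [1], with the leader's protocol state initialized at zero. The number $N$ and the settling time now include the leader. In the construction of Section 3, replace each $\Lambda_b$ by $\Lambda_b+1$.

**Theorem 2.** For these leader-follower graphs, the conclusion of Theorem 1 holds for every $\zeta\ge-1/100$. In particular, the agents may be undamped ($\zeta=0$) or exponentially unstable ($\zeta<0$).

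**Proof.** The variables $\eta_i=v_i-(x_i-x_0)$ satisfy (5) with $\mathcal H(\mathbf 1)=\mathcal L+I$, where $\mathcal L$ is the Laplacian of the follower graph. For (2), the vector $g_e$ of a leader edge is the coordinate vector of its follower, and the edge has the level of that follower. Each $S_k$ gains two such edges. For (3), $\mathcal L$ is replaced by $\mathcal L+I$.

Lemma 1, (6) and (7) hold with the new $\Lambda_b$. All eigenvalues of $\mathcal H(\mathbf 1)$ are at least 1, and $\Lambda_b\le187$. The traces in (10) are therefore at most $1/100-3/187<0$. This was the only use of $\zeta>0$. The proof of Theorem 1 now applies, with $x_i-x_0$ in place of $x_i$ in Step 4. ∎

The relative-state protocols of [4, 5] make the applied weight depend on the current error as well. They have the form
$$
u_i=-\tilde c_iB^TQ\xi_i,\qquad \dot c_i=\|B^TQ\xi_i\|^2,\qquad \xi_i=\sum_ja_{ij}(x_i-x_j), \tag{31}
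$$
where $Q>0$ and $A^TQ+QA-2QBB^TQ<0$. In [5], $\tilde c_i=c_i+\xi_i^TQ\xi_i$ and $c_i(0)\ge0$. In [4], $\tilde c_i=c_i(1+\xi_i^TQ\xi_i)^3$ and $c_i(0)\ge1$, and the edges may have arbitrary positive weights.

**Theorem 3.** Consider (31) on $\mathcal G_m^{\rm n}$ with the leader added. Give every edge the weight $\varpi$, where $\varpi=1$ for the protocol of [5] and $\varpi=c_*/2$ for that of [4]. Let $\zeta\ge-1/100$ and $\beta>1$. There are matrices $A,C,Q$ of the form (8) such that, with $B=Q^{-1}C^T$, the design inequality for (31) holds and the following is true. For some $\theta>0$, all large $m$ and all $\sigma$ below a threshold independent of $m$, the bound (19) holds for almost every initial condition with $\|x_i(0)\|\le\sigma$ and $|\varpi c_i(0)-c_*|\le\sigma$.

**Proof.** Since $B^TQ=C$, the design inequality is (4). Let $\eta_i=x_i-x_0$, so that $\xi_i=\varpi z_i$. Write
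$$
\varpi c_i=c_*(1+\epsilon w_i),\qquad \varpi\tilde c_i=c_*(1+\epsilon\tilde w_i).
$$
Then $w_i'=\phi(\|Cz_i\|)$ with $\phi(s)=\varpi^3s^2$, and $\eta$ satisfies (9) with $\tilde w$ in place of $w$.

We have $Q=O(\epsilon^3)$. As long as $w$ and the $\eta_i$ are bounded by $K$, we also have $z_i'=O(\epsilon^{-2})$. For both protocols it follows that
$$
\|\tilde w-w\|_\infty=O(\epsilon^2),\qquad \|\tilde w'-w'\|_\infty=O(1).
$$
We may therefore define (13) using $\tilde w$ and apply Lemma 2 to that path throughout the proof of Theorem 1. Each $s_j$ changes by $O(\epsilon^2)$. This is absorbed by the $O(\iota^2)$ terms in Step 1 and by the $O(\delta)$ terms in Step 3.

The extra term in the vector field is smooth and of order three in $\eta$, so the proof of Lemma 4 is unchanged. In Step 4, $z_e$ is itself a sum of a bounded number of differences of the agents' states, and the conclusion follows directly. ∎

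## 5 Upper Bounds and Exponentially Weighted Adaptation

This section records what the Lyapunov functions of [1] do give. It also shows that the lower bound fails if the adaptation law may grow with time. Exponential weighting is a known device in adaptive stabilization [16], and the result is included only for comparison.

**Theorem 4.** Fix any agents (1) and gains satisfying (4), with $A+BF$ Hurwitz. There are $\kappa_0,K>0$, depending only on these matrices, with the following property. Let $0\le\kappa\le\kappa_0$, and use (2) or (3) with the law $\dot c_e=\mathrm e^{2\kappa t}\|Cz_e\|^2$ on a connected undirected graph. If all $\|x_i(0)\|$, $\|v_i(0)\|$ and $|c_e(0)|$ are at most 1, then the $L^2$ and $L^\infty$ norms of each $\mathrm e^{\kappa t}(x_i-x_j)$ are at most $KN^4$.

**Proof.** Choose $\kappa_0$ so that $A^TQ+QA-2C^TC\le-3\kappa_0Q$ and $A+BF+\kappa_0I$ is Hurwitz. Let $\mathcal W=I-\frac1N\mathbf 1\mathbf 1^T$ for (2), and $\mathcal W=\mathcal L$ for (3). In both cases,
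$$
\mathcal W\mathcal H(c)=\sum_ec_eg_eg_e^T,\qquad \sum_eg_eg_e^T\ge\lambda_2\mathcal W.
$$
Hence the function
$$
V=\mathrm e^{2\kappa t}\eta^T(\mathcal W\otimes Q)\eta+\sum_e(c_e-1/\lambda_2)^2
$$
satisfies $\dot V\le-\kappa_0\mathrm e^{2\kappa t}\eta^T(\mathcal W\otimes Q)\eta$. In particular, the weights are bounded and the solution exists for all time.

The standard bound $\lambda_2\ge N^{-2}$ gives $V(0)\le KN^6$ and $\|\eta_i-\eta_j\|^2\le KN^2\eta^T(\mathcal W\otimes Q)\eta$. Thus $\mathrm e^{\kappa t}(\eta_i-\eta_j)$ has $L^2$ norm at most $KN^4$. This signal drives $\mathrm e^{\kappa t}(x_i-x_j)$ through the stable linear system $(A+BF+\kappa I,\,BF)$, which proves both bounds. ∎

**Remark 4.** For $\kappa=0$, Theorem 4 shows that the protocols of [1] spend a total time of at most $KN^{10}/\theta^2$ above the tolerance. For the quadratic law, the network of Theorem 1 is therefore within the tolerance during all but an exponentially small fraction of $[0,T_\theta]$. For fixed $\kappa>0$, the settling time is $O(\ln(N/\theta))$, at the cost of an unbounded adaptation rate.

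## 6 Conclusion

For suitable sixth-order agents and admissible gains, the adaptive protocols of [1] have a settling time of at least $\beta^N$ on a family of fixed undirected graphs of bounded degree. The base $\beta$ can be prescribed, and the bound holds for almost every initial condition in a set of fixed radius. No adaptation law satisfying Assumption 1 removes this worst case, and on leader-follower graphs neither do the error-dependent weights of [4, 5]. It remains open whether exponential settling times occur in this sense for single-output agents, or for every admissible gain of some agent model.
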